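# The limit law of the maximum likelihood estimator for a class of multivariate observation-driven models with infinite Fisher information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study well-specified, smooth and invertible observation-driven models whose state lies in a compact subset of $\mathbb R^q$, $q\ge1$. The Jacobians of the state recursion may depend on the state and need not commute, and their products are assumed to have a critical moment of order $\kappa<2$. Under minorization and nondegeneracy conditions, the parameters of the recursion have infinite Fisher information, and the asymptotic normalized log-likelihood has a singularity of order $\kappa$ at its maximum. The maximum likelihood estimator of these parameters, computed over a fixed small neighborhood of the true value, converges at the optimal rate $n^{1/\kappa}$. Its limit is the unique maximizer of a Poisson cluster field. The estimator of the parameters of the conditional density is asymptotically normal and independent of this limit. We verify the assumptions for recurrent networks and vector score-driven volatility models of any dimension with generic coefficient matrices, whenever the Lyapunov exponent is negative and the second moment exponent is positive.

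*2020 Mathematics Subject Classification.* Primary 62F12, 62M10; secondary 60J05, 60G70.

*Keywords.* Invertibility, maximum likelihood, nonregular estimation, observation-driven models, products of random matrices.

## 1. Introduction

The large-sample study of a maximum likelihood estimator (MLE) answers three questions in turn: 1) whether the estimator approaches the set on which the asymptotic normalized log-likelihood is maximal, 2) what this set is, and 3) how sharp the maximum is, which determines the rate and the limit law. Douc, Roueff and Sim [9] answered the second question for a wide class of partially observed Markov chains. This class contains the observation-driven models

$$
Y_k\mid X_{0:k},Y_{0:k-1}\sim g^\lambda(X_k;y)\,\nu(\mathrm dy),\qquad X_{k+1}=\psi^\vartheta_{Y_k}(X_k).\tag{1.1}
$$

For these, their theorem requires continuity, a unique invariant law and almost sure convergence of the backward iterates of $\psi$. The speed of this convergence plays no role. We show that it decides the answer to the third question.

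The derivative of the state with respect to $\vartheta$ obeys a linear recursion $D_{k+1}=A_kD_k+B_k$, where $A_k$ is the Jacobian of $\psi_{Y_k}$ at $X_k$. Consistency only needs contraction on the logarithmic scale, known as invertibility; see [6, 20, 22, 5], and [19] for sharp criteria in two scalar models. The proofs of asymptotic normality in [20, 22, 16] also need a square integrable score. In the first-order models of [22, 16], this leads to the condition $\mathbb EA_0^2<1$. Between the two conditions lies a region where the recursion forgets its initial value, but its derivative has rare bursts that make the Fisher information infinite. None of these works gives a rate or a limit law there. Here are two models, of arbitrary dimension, for which this region has nonempty interior.

**Example 1.** The recurrent network of Elman [10], with Gaussian output, is defined on $\mathbb R^q\times\mathbb R^q$ by

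$$
Y_k\mid X_{0:k},Y_{0:k-1}\sim\mathcal N(\alpha+\Xi X_k,\Sigma),\qquad X_{k+1}=\tanh(\omega+\Phi X_k+\Psi Y_k),
$$

where $\tanh$ acts coordinatewise, $\vartheta=(\omega,\Phi,\Psi)$ and $\lambda=(\alpha,\Xi,\Sigma)$. The Jacobians are state-dependent matrices, and the bursts are known as exploding gradients.

**Example 2.** Up to reparametrization, a vector version of the Beta-$t$-EGARCH model [16] is

$$
Y_{k,i}=\mathrm e^{X_{k,i}/2}Z_{k,i},\qquad X_{k+1}=\omega+\Phi X_k+\Psi\beta(X_k,Y_k),\qquad \beta_i(x,y)=\frac{y_i^2}{\mathrm e^{x_i}+y_i^2}.
$$

The $Z_{k,i}$, $1\le i\le q$, are independent, with densities proportional to $(1+z^2)^{-(\lambda_i+1)/2}$, $\lambda_i>0$, and $\vartheta=(\omega,\Phi,\Psi)$.

Suppose that the moment of order $\kappa\in(0,2)$ of $A_{k-1}\cdots A_0$ neither grows nor decays. Under the assumptions of Section 2.1, we prove that the asymptotic log-likelihood falls off like $|\vartheta-\vartheta_\star|^\kappa+|\lambda-\lambda_\star|^2$, and we find the joint limit law of the local MLE at the rates $n^{1/\kappa}$ and $\sqrt n$. The information on $\vartheta$ is carried by a Poisson collection of bursts. During a burst the recursion cannot be linearized, so the limit depends on the whole nonlinear map. We require a compact state space and a minorization condition that rules out discrete observations. The case $\kappa\ge2$ is not treated.

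Several ideas come from earlier work. Power tails for linear recursions with independent coefficients are due to Kesten [18] and Goldie [14]; see [1, 15] for invertible matrices. We adapt their change of measure, implicit renewal and regeneration arguments to state-dependent coefficients and matrix-valued solutions. Singularities whose order is a critical moment occur in disordered systems [8, 13] and stochastic flows [4]. The treatment of clusters follows [7, 3, 2], and the use of a limiting likelihood field follows [17], where the singularities come from nonsmooth densities. The main additional tool is Proposition 4. It controls the nonlinear recursion at the exact order of the tail of $D_k$, although the global Lipschitz constants only contract in small moments.

Section 2 contains the assumptions and the main result, Theorem 2, with its proof. Sections 3 and 4 treat Examples 1 and 2. The auxiliary results are proved in Appendix A.

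## 2. A general approach to the local shape of the likelihood

### 2.1. General setting and notation

Let $\mathsf X\subset\mathbb R^q$ be compact and convex, and let $\mathsf Y$ be a Borel space with a $\sigma$-finite measure $\nu$. The parameter $\theta=(\vartheta,\lambda)$ ranges over a product $\Theta=\Theta_1\times\Theta_2\subset\mathbb R^d\times\mathbb R^{d'}$ of closed balls centered at the true value $\theta_\star$, with $d\ge1$ and $d'\ge0$. We write $\mathbb P^\theta_x$ for the law of (1.1) started at $X_0=x$, and we omit parameters when they take their true values.

The symbol $|\cdot|$ denotes Euclidean and operator norms. The constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. Set

$$
\psi^\vartheta_{j,k}=\psi^\vartheta_{Y_{k-1}}\circ\dots\circ\psi^\vartheta_{Y_j},\qquad L_{j,k}=\sup_{\vartheta\in\Theta_1}\operatorname{Lip}(\psi^\vartheta_{j,k}),
$$

with $\psi^\vartheta_{k,k}$ the identity. With all derivatives taken at $\theta_\star$, set

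$$
A_k=\partial_x\psi_{Y_k}(X_k),\quad B_k=\partial_\vartheta\psi_{Y_k}(X_k),\quad s_k=\partial_x\ln g(X_k;Y_k),\quad\zeta_k=\nabla_\lambda\ln g(X_k;Y_k).
$$

Here $s_k$ is a row vector. Finally, $\Pi_{j,k}=A_{k-1}\cdots A_j$ and $\Pi_k=\Pi_{0,k}$.

**(A-1)** The densities are positive. For each $y$, the map $(\vartheta,x)\mapsto\psi_y^\vartheta(x)\in\mathsf X$ is $C^\infty$ and $(\lambda,x)\mapsto\ln g^\lambda(x;y)$ is $C^3$. The sets $\psi^{\vartheta_\star}_y(\mathsf X)$ lie in a fixed compact subset of the interior of $\mathsf X$. There is a function $w\ge1$ with
$$\sup_{\lambda,x}\int w(y)^ag^\lambda(x;y)\,\nu(\mathrm dy)<\infty\quad\text{for all }a>0,$$
such that the derivatives of $\ln g$ of orders 1 to 3 are bounded by $w(y)$, and those of $\psi$ of each order $i$ by $C_iw(y)^{C_i}$.

**(A-2)** The matrix $A_0$ is $\mathbb P_x$-a.s. invertible for all $x$. There exist $m_0\ge1$, $c>0$, a probability $\varphi$ on $\mathsf X$ and an open ball $O$ of $q\times q$ matrices such that
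$$\mathbb P_x\big((X_{m_0},\Pi_{m_0})\in\cdot\big)\ge c\,\varphi\otimes\mathrm{Leb}_O\quad\text{for all }x.$$

We may suppose that the closure of $O$ consists of invertible matrices. By (A-2), the chain $(X_k)$ is uniformly ergodic. We denote by $\mathbb P$ the two-sided stationary law, under which $(Y_k)$ is geometrically $\phi$-mixing. Put $\mathcal F_k=\sigma(X_j,Y_{j-1}:j\le k)$ and $w_k=w(Y_k)$.

The moment bounds in (A-1) allow two differentiations of $\int g^\lambda(x;y)\nu(\mathrm dy)=1$. Hence $s_k$ and $\zeta_k$ are centered given $\mathcal F_k$, and
$$\mathcal I:=\mathbb E[\zeta_0\zeta_0^T]=-\mathbb E[\nabla_\lambda^2\ln g(X_0;Y_0)].$$

**(A-3)** $\mathbb E\ln\operatorname{Lip}(\psi^{\vartheta_\star}_{0,r})<0$ for some $r\ge1$.

**(A-4)** There is $\kappa\in(0,2)$ such that $c\le\mathbb E_x|\Pi_k|^\kappa\le C$ for all $x$ and $k$.

**(A-5)**

- (a) If $h\neq0$, no bounded measurable $a:\mathsf X\to\mathbb R^q$ satisfies $a(X_1)=A_0a(X_0)+B_0h$, $\mathbb P$-a.s.
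- (b) For all $x$ and $v\ne0$, the sum $\sum_{k\ge0}s_k\Pi_kv$ is not $\mathbb P_x$-a.s. constant.
- (c) $\mathcal I$ is invertible.

Assumption (A-3) is the usual invertibility condition [6, 20], imposed at the true parameter only. Assumption (A-5)(a) excludes directions that amount to an infinitesimal change of coordinates in the state space. The series in (A-5)(b) converges by the next lemma.

**Lemma 1.** *Assume (A-1)–(A-3). After shrinking $\Theta_1$, there is $p>0$ such that $\sup_x\mathbb E_xL_{0,k}^p\le C\rho^k$. If (A-4) also holds, then $\sup_x\mathbb E_x|\Pi_k|^a\le C\rho^k$ for each $a\in(0,\kappa)$, with constants depending on $a$.*

From now on $\Theta_1$ is as in this lemma, and we decrease $p$ so that $p<\kappa/2$. Then $X_k^\vartheta=\lim_{j\to-\infty}\psi^\vartheta_{j,k}(x)$ exists a.s., uniformly in $(\vartheta,x)$, and $X_k^{\vartheta_\star}=X_k$. Define

$$
\mathsf L_{x,n}(\theta)=\sum_{k=0}^{n-1}\ln g^\lambda\big(\psi^\vartheta_{0,k}(x);Y_k\big),\qquad
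\ell(\theta)=\mathbb E\ln\frac{g^\lambda(X_0^\vartheta;Y_0)}{g(X_0;Y_0)},\qquad
D_k=\sum_{j<k}\Pi_{j+1,k}B_j .
$$

Up to an additive constant, $\ell$ is the criterion whose maximizing set is studied in [9]. Sums written $\sum_{k<n}$ run from $0$ to $n-1$.

### 2.2. Main result

**Theorem 2.** *Assume (A-1)–(A-5) and fix $x\in\mathsf X$. Let $\Lambda$ be the Poisson cluster field defined in (2.6) below, and let $G\sim\mathcal N(0,\mathcal I)$ be independent of $\Lambda$.*

*(i) For every $h\ne0$, $\mathbb E(s_0D_0h)^2=\infty$. There is a continuous function $K$, positive away from $0$ and satisfying $K(th)=t^\kappa K(h)$ for $t>0$, such that, as $(h,u)\to0$,*
$$
\ell(\vartheta_\star+h,\lambda_\star+u)=-K(h)-\tfrac12u^T\mathcal Iu+o(|h|^\kappa+|u|^2).
$$

*(ii) Under $\mathbb P$, in the topology of locally uniform convergence,*
$$
\mathsf L_{x,n}\big(\vartheta_\star+n^{-1/\kappa}h,\ \lambda_\star+n^{-1/2}u\big)-\mathsf L_{x,n}(\theta_\star)\ \Longrightarrow\ \Lambda(h)+u^TG-\tfrac12u^T\mathcal Iu .
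$$

*(iii) Almost surely, $\Lambda$ has a unique maximizer $\hat h$, and $\hat h\ne0$ with positive probability. There is a compact neighborhood $\Theta_0$ of $\theta_\star$ such that any measurable maximizer $(\hat\vartheta_n,\hat\lambda_n)$ of $\mathsf L_{x,n}$ over $\Theta_0$ satisfies, under $\mathbb P$,*
$$
\big(n^{1/\kappa}(\hat\vartheta_n-\vartheta_\star),\ \sqrt n(\hat\lambda_n-\lambda_\star)\big)\ \Longrightarrow\ (\hat h,\ \mathcal I^{-1}G).
$$

*(iv) Let $h\ne0$ and $\theta_n=(\vartheta_\star+n^{-1/\kappa}h,\lambda_\star)$. No estimator of $\vartheta$ based on $Y_{0:n-1}$ has error $o_P(n^{-1/\kappa})$ under both $\mathbb P_x^{\theta_\star}$ and $\mathbb P_x^{\theta_n}$.*

**Remark 1.** The limit in (iii) also holds for a consistent MLE over any larger set, since such an estimator belongs to $\Theta_0$ with probability tending to one. Conditions for consistency are given in [9, 22, 5]. Note that $\lambda$ is estimated as precisely as if the states were observed.

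### 2.3. Construction of the field $\Lambda$ as a backward limit

Assumptions (A-1)–(A-5) are in force in this subsection and the next. The first proposition describes the tail of the linearized recursion.

**Proposition 3.** *We have $\mathbb P(|D_0|>t)\le Ct^{-\kappa}$. There is a measure $\mu$ on $\mathsf X\times(\mathbb R^{q\times d}\setminus\{0\})$ such that*
$$
\lim_{\varepsilon\to0}\varepsilon^{-\kappa}\,\mathbb Ef(X_0,\varepsilon D_0)=\mu(f)
$$
*for all continuous $f$ with $|f(x,M)|\le C\min(|M|^2,1)$. This measure is invariant for the kernel $Pf(x,M)=\mathbb E_xf(X_1,A_0M)$. It satisfies $\mu(f(\cdot,t\,\cdot))=t^\kappa\mu(f)$ for $t>0$, and $\mu(Mh\ne0)>0$ for every $h\ne0$.*

The second proposition passes to the nonlinear recursion. Let $[\,\cdot\,]$ denote the Euclidean projection onto $\mathsf X$. Fix any $R\ge2$, and let $\|\cdot\|$ be the supremum norm over $|h|\le R$. Constants may depend on $R$, and $\varepsilon$ is always small enough that $\vartheta_\star+\varepsilon h\in\Theta_1$ for $|h|\le R$.

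**Proposition 4.** *There is a stationary sequence of $\mathcal F_k$-measurable variables $H_k\ge1+|D_k|$ with $\mathbb P(H_0>t)\le Ct^{-\kappa}$ and*
$$
|X_k^{\vartheta_\star+h}-X_k-D_kh|\le|h|^2H_k^2\qquad\text{whenever }\vartheta_\star+h\in\Theta_1.\tag{2.1}
$$
*Moreover,*
$$
\lim_{m\to\infty}\limsup_{\varepsilon\to0}\ \varepsilon^{-\kappa}\,\mathbb E\sup_{|h|\le R}\big|X_0^{\vartheta_\star+\varepsilon h}-\psi_{-m,0}([X_{-m}+\varepsilon D_{-m}h])\big|^2=0.\tag{2.2}
$$

Since $\mu P=\mu$, there is a shift-invariant $\sigma$-finite Markov measure $\mathsf N$ on sequences $(X_k,Y_k,D_k)_{k\in\mathbb Z}$ under which $(X_0,D_0)$ has distribution $\mu$, the pair $(X,Y)$ follows (1.1) at $\theta_\star$, and $D_{k+1}=A_kD_k$.

By Lemma 1, for $k\ge0$ and $a,b>0$,
$$\mathsf N(|D_0|>a,\ |D_k|>b)\le C\rho^ka^{p-\kappa}b^{-p}.$$
Let one of $a,b$ be fixed and the other decrease at a slow geometric rate. Shift invariance and the Borel–Cantelli lemma show that $D_k\to0$ exponentially fast as $k\to\pm\infty$, $\mathsf N$-a.e.

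Let $\mathsf N_0$ be the restriction of $\mathsf N$ to the sequences for which $\max_k|D_k|$ is first attained at $k=0$. Then
$$
\mathsf N(f_0)=\mathsf N_0\Big(\sum_{k\in\mathbb Z}f_k\Big)\tag{2.3}
$$
whenever $f_0$ is nonnegative or integrable and the $f_k$ are its shifts. We think of $\mathsf N_0$ as the intensity of the bursts.

Under $\mathsf N$, define
$$
\Delta_k(h)=\lim_{m\to\infty}\psi_{-m,k}([X_{-m}+D_{-m}h])-X_k,\qquad
\xi_k(h)=\ln\frac{g(X_k+\Delta_k(h);Y_k)}{g(X_k;Y_k)},\tag{2.4}
$$
$$
\sigma_k=s_kD_k,\qquad\bar\sigma_k=\frac{\sigma_k}{\max(1,|D_k|)},\qquad r_k(h)=\xi_k(h)-\bar\sigma_kh,\qquad U_k=(D_k,\sigma_k,\xi_k).
$$
The function $\xi_k$ is regarded as an element of $C(\{|h|\le R\})$.

Under $\mathbb P$, we denote by $\xi_k^\varepsilon,\sigma_k^\varepsilon,\bar\sigma_k^\varepsilon,r_k^\varepsilon,U_k^\varepsilon$ the same expressions with $D_k$ replaced by $\varepsilon D_k$ and $\Delta_k(h)$ by $\Delta_k^\varepsilon(h)=X_k^{\vartheta_\star+\varepsilon h}-X_k$. Taylor's formula, (2.1) and the boundedness of $\mathsf X$ give
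$$
\begin{aligned}
&\|r_k^\varepsilon\|\le Cw_k\min(\varepsilon H_k,1)^2,\qquad\|U_k^\varepsilon\|\le Cw_k\varepsilon H_k,\\
&|\xi_k^\varepsilon(h)-\sigma_k^\varepsilon h|\le Cw_k(\varepsilon H_k|h|)^2 .
\end{aligned}\tag{2.5}
$$

**Lemma 5.** *The limit in (2.4) exists in $L^2(\mathsf N)$ for the norm $\|\cdot\|$, and the following assertions hold.*

*(i) If $F$ is bounded, continuous and vanishes near the origin, then*
$$\varepsilon^{-\kappa}\,\mathbb EF(U_0^\varepsilon,\dots,U_j^\varepsilon)\to\mathsf NF(U_0,\dots,U_j).$$
*For $j=0$, the same holds, with a finite limit, if $F$ is continuous and $|F(U_0)|\le C\|r_0\|$ identically. If $F\ge0$ is lower semicontinuous and $F(0)=0$, the limit inferior of the left side is at least the right side.*

*(ii) $\mathsf N_0$-a.e., the series $\phi=\sum_k\xi_k$ and $S=\sum_k\sigma_k$ converge absolutely in norm, and $\phi(h)=Sh+O(|h|^2)$ as $h\to0$. For $h\ne0$, $\mathsf N_0(Sh\ne0)>0$. For $t>0$, $\mathsf N_0(\phi(t\,\cdot)\in\cdot)=t^\kappa\,\mathsf N_0(\phi\in\cdot)$.*

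Let $\mathcal P$ be a Poisson process with intensity $\mathsf N_0$, and put $\chi_\eta(M)=\min(1,(|M|/\eta-1)^+)$. Summing over the points of $\mathcal P$, define
$$
\Lambda(h)=\lim_{\eta\to0}\ \sum_{\mathcal P}\sum_{k\in\mathbb Z}\chi_\eta(D_k)\,\xi_k(h).\tag{2.6}
$$
By (2.3), each sum has finitely many nonzero terms. We show below that the limit exists in probability, locally uniformly in $h$. The last lemma that we need deals with serial dependence. Put $\varepsilon_n=n^{-1/\kappa}$.

**Lemma 6.** *(i) For each nonempty compact $\mathcal K\subset\{|h|\le R\}$, uniformly in $n$ and small $\varepsilon$,*
$$
\operatorname{Var}\Big(\sum_{k<n}\sup_{\mathcal K}r_k^\varepsilon\Big)+\mathbb E\Big|\sum_{k<n}\bar\sigma_k^\varepsilon\Big|^2\le Cn\varepsilon^\kappa.
$$

*(ii) Let $b_k=\chi(D_k)\,l(\bar\sigma_k,\xi_k)$, where $l$ is a continuous linear form and $\chi$ is bounded, Lipschitz and vanishes near $0$. Define $b_k^\varepsilon$ accordingly. Then, with $G\sim\mathcal N(0,\mathcal I)$ independent of $\mathcal P$,*
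$$
\Big(\sum_{k<n}b_k^{\varepsilon_n},\ n^{-1/2}\sum_{k<n}\zeta_k\Big)\Longrightarrow\Big(\sum_{\mathcal P}\sum_kb_k,\ G\Big).
$$

### 2.4. Proof of Theorem 2

Put $\mathcal M_n(h)=\sum_{k<n}\ln\{g(X_k^{\vartheta_\star+h};Y_k)/g(X_k;Y_k)\}$, so that $\mathcal M_n(\varepsilon h)=\sum_{k<n}\xi_k^\varepsilon(h)$.

*Step 1: separation of the two parameters.* Choose $b$ with $\kappa/2<b<\min(\kappa,1)$. The mixed increment of $\ln g^\lambda(x;Y_k)$ between $(\lambda_\star,X_k)$ and $(\lambda_\star+u,X_k^{\vartheta_\star+h})$ is at most
$$
Cw_k|u|\min(|h|H_k,1)\le Cw_kH_k^b\,|h|^{b-\kappa/2}(|h|^\kappa+|u|^2),\tag{2.7}
$$
and $\mathbb E[w_0H_0^b]<\infty$. Taylor's formula in $u$ and the ergodic theorem then give
$$
\mathsf L_{x,n}(\theta_\star+(h,u))-\mathsf L_{x,n}(\theta_\star)=\mathcal M_n(h)+u^T\sum_{k<n}\zeta_k-\frac n2u^T\mathcal Iu+\mathcal R_n(h,u)+\mathcal E_n(h,u).\tag{2.8}
$$
Here, almost surely and uniformly in $(h,u)$, with a deterministic constant $C$,
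$$
|\mathcal R_n(h,u)|\le n\big(o(1)+C|u|+C|h|^{b-\kappa/2}\big)(|h|^\kappa+|u|^2).
$$

The term $\mathcal E_n$ accounts for the initial value $x$. It is a partial sum of a series of continuous functions that vanish at the origin, and this series is dominated by $C\sum_kw_kL_{0,k}<\infty$. Thus $\sup_n|\mathcal E_n|$ is a.s. bounded and tends to zero at the origin.

*Step 2: proof of (i).* Since $\bar\sigma_0^\varepsilon$ is centered, Lemma 5(i) gives
$$
\varepsilon^{-\kappa}\ell(\vartheta_\star+\varepsilon h,\lambda_\star)=\varepsilon^{-\kappa}\,\mathbb Er_0^\varepsilon(h)\to\mathsf Nr_0(h)=:-K(h).
$$
Let $\operatorname{osc}_\delta$ denote the modulus of continuity on $\{|h|\le R\}$. The same lemma and dominated convergence give
$$
\lim_{\delta\to0}\lim_{\varepsilon\to0}\varepsilon^{-\kappa}\,\mathbb E\operatorname{osc}_\delta(r_0^\varepsilon)=0.\tag{2.9}
$$
So the convergence to $K$ is locally uniform, and $K$ is continuous and homogeneous. Together with (2.7), this proves the expansion of $\ell$.

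As $\mathbb E\exp\xi_0^\varepsilon(h)=1$, Lemma 5(i) yields
$$K(h)\ge\mathsf N\big(\mathrm e^{\xi_0(h)}-1-\xi_0(h)\big)\ge0.$$
If $K(h)=0$, homogeneity implies that $\xi_k(h/j)=0$ a.e. for all $k$ and all integers $j\ge1$. Then $Sh=0$ a.e., and $h=0$ by Lemma 5(ii).

For $h\ne0$, Lemma 5(ii) also shows that $\mathsf N(\sigma_0h\ne0)>0$. By Lemma 5(i), $\mathbb P(|s_0D_0h|>t)\ge ct^{-\kappa}$ for large $t$, so the second moment is infinite.

*Step 3: proof of (ii).* Take $\varepsilon=\varepsilon_n$ and write $\xi_k=r_k+\bar\sigma_kh$. Martingale orthogonality and Proposition 3 give
$$
\mathbb E\Big|\sum_{k<n}(1-\chi_\eta(\varepsilon D_k))\,\bar\sigma_k^\varepsilon\Big|^2\le Cn\,\mathbb E\big[|\varepsilon D_0|^2;\ |\varepsilon D_0|\le2\eta\big]\le C\eta^{2-\kappa}.
$$
By Lemma 6(ii) with $\chi=\chi_\eta-\chi_{\eta'}$, the linear parts of the sums in (2.6) are therefore Cauchy in probability. The remaining parts converge in norm, since $\sum_{\mathcal P}\sum_k\|r_k\|$ has mean $\mathsf N\|r_0\|<\infty$. Hence $\Lambda$ is well defined and continuous.

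Moreover,
$$
\limsup_n\mathbb E\Big\|\sum_{k<n}(1-\chi_\eta(\varepsilon D_k))\,\xi_k^\varepsilon\Big\|\le C\eta^{1-\kappa/2}+\mathsf N\big[(1-\chi_\eta(D_0))\|r_0\|\big].
$$
The right side tends to zero with $\eta$, because $D_0\ne0$, $\mathsf N$-a.e. Lemma 6(ii) now shows that $(\mathcal M_n(\varepsilon_n\cdot),n^{-1/2}\sum_{k<n}\zeta_k)$ converges to $(\Lambda,G)$ in finite-dimensional distributions. Tightness follows from (2.9) and Lemma 6(i), and (2.8) gives (ii).

*Step 4: the rate.* As $K>0$ on the shell $\{1\le|h|\le2\}$, dominated convergence lets us cover this shell by finitely many compact subsets $\mathcal K$ with $\mathsf N(\sup_{\mathcal K}r_0)\le-4c$, for some $c>0$. For $\varepsilon$ below some $\varepsilon_0$, we then have $\mathbb E\sup_{\mathcal K}r_0^\varepsilon\le-3c\varepsilon^\kappa$. Lemma 6(i) and Chebyshev's inequality give
$$
\mathbb P\Big(\sup_{\varepsilon\le|h|\le2\varepsilon}\mathcal M_n(h)>-cn\varepsilon^\kappa\Big)\le\frac C{n\varepsilon^\kappa}.\tag{2.10}
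$$
Sum this over $\varepsilon=2^ja\varepsilon_n\le\varepsilon_0$, $j\ge0$, with $a$ large, and use Step 3 on $|h|\le a\varepsilon_n$. For some $c'>0$ we obtain
$$\sup_{|h|\le\varepsilon_0}\{\mathcal M_n(h)+c'n|h|^\kappa\}=O_P(1).$$
By (2.8), if the neighborhood $\Theta_0$ and the constant $c''>0$ are small enough,
$$
\sup_{\theta\in\Theta_0}\Big\{\mathsf L_{x,n}(\theta)-\mathsf L_{x,n}(\theta_\star)+c''n\big(|\vartheta-\vartheta_\star|^\kappa+|\lambda-\lambda_\star|^2\big)\Big\}=O_P(1).
$$
The rescaled MLE is therefore tight.

Passing to the limit in (2.10) with $\varepsilon=2^j\varepsilon_n$ and using the Borel–Cantelli lemma, we also see that $\Lambda(h)\to-\infty$ a.s. as $|h|\to\infty$. So $\Lambda$ attains its maximum.

*Step 5: uniqueness of the maximizer.* Let $h_1\ne h_2$. By Lemma 5(ii), after exchanging them if necessary, there are closed balls $\mathcal K_i$ centered at $h_i$ such that $\min_{\mathcal K_1}Sh>\max_{\mathcal K_2}Sh$ on a set of positive $\mathsf N_0$-measure. Let $\mathcal A$ be the set of continuous functions $f$ with $\min_{\mathcal K_1}f>\max_{\mathcal K_2}f$. The expansion of $\phi$ at $0$ and Fatou's lemma give
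$$
0<\liminf_{j\to\infty}\mathsf N_0\big(\phi(\cdot/j)\in\mathcal A\big)=\liminf_{j\to\infty}j^{-\kappa}\,\mathsf N_0(\phi\in\mathcal A).
$$
Hence $\mathsf N_0(\phi\in\mathcal A)=\infty$.

Choose a subset of $\{\phi\in\mathcal A\}$ with large finite measure $a$. Separating the points of $\mathcal P$ in this subset, write
$$\Lambda=\Lambda'+\phi_1+\dots+\phi_J,$$
where all $\phi_i$ belong to $\mathcal A$, and $J$ is Poisson with mean $a$ and independent of $(\Lambda',\phi_1,\phi_2,\dots)$. The difference $\max_{\mathcal K_1}\Lambda-\max_{\mathcal K_2}\Lambda$ is strictly increasing in $J$, so it vanishes for at most one value of $J$. The probability that it vanishes is thus at most $Ca^{-1/2}$, and hence is zero.

The interiors of countably many such products $\mathcal K_1\times\mathcal K_2$ and their transposes cover $\{h_1\ne h_2\}$. The maximizer is therefore unique. The argmax theorem [21, Theorem 3.2.2] states that tight maximizers converge in law when the criteria converge weakly on compact sets to a continuous field with a unique maximizer. This gives the convergence in (iii).

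By Lemma 5(ii), there is $h$ with $\mathsf N_0(\phi(h)>0)>0$. Adding sufficiently many such points shows that $\Lambda(h)>0=\Lambda(0)$ with positive probability. Thus $\hat h$ is not a.s. zero.

*Step 6: proof of (iv).* Give $X_0$ its stationary law and generate the observations independently of it, from $\mathbb P_x^\theta$. The log-density of the resulting law of $(X_0,Y_{0:n-1})$ with respect to $\mathbb P$ is $\mathsf L_{x,n}(\theta)-\mathsf L_{X_0,n}(\theta_\star)$. By Steps 1 and 3, it is tight under $\mathbb P$, both for $\theta=\theta_\star$ and for $\theta=\theta_n$.

Events whose probability tends to zero under $\mathbb P_x^{\theta_\star}$ or under $\mathbb P_x^{\theta_n}$ therefore have vanishing $\mathbb P$-probability. An estimator contradicting (iv) would be within $o_P(\varepsilon_n)$ of both $\vartheta_\star$ and $\vartheta_\star+\varepsilon_nh$ under $\mathbb P$, which is impossible. ∎

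### 2.5. A criterion in terms of Lyapunov exponents

Under (A-1) and (A-2), subadditivity allows us to define
$$
\gamma=\lim_k\frac1k\,\mathbb E\ln|\Pi_k|,\qquad\Gamma(a)=\lim_k\frac1k\ln\sup_x\mathbb E_x|\Pi_k|^a .
$$

**Lemma 7.** *Assume (A-1), (A-2) and $\gamma<0<\Gamma(2)$. Suppose that for each $\delta>0$ there is $k$ such that $\mathbb P(\operatorname{diam}\psi_{0,k}(\mathsf X)<\delta)>0$. Then (A-3) holds, and $\Gamma$ has a unique positive zero $\kappa$, with $\kappa<2$.*

*Let $a_k$ and $b_k$ be the supremum and the infimum over $x$ of $\mathbb E_x|\Pi_k|^\kappa$. If moreover $a_k^2\le Ca_{k-1}b_k$ for all $k\ge1$, then (A-4) holds.*

## 3. Application to recurrent networks

In Example 1, take $\mathsf X=[-2,2]^q$ and assume that the true parameter satisfies the following condition.

**(R)** The matrices $\Phi,\Psi,\Xi,\Sigma$ are invertible. The matrices $\Phi^iE\Phi^{-i}$, with $E$ diagonal and $1\le i\le q^2$, span $\mathbb R^{q\times q}$.

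Condition (R) fails only on a proper algebraic subset. To see this, it suffices to exhibit one matrix with the spanning property. Take
$$\Phi_0=Q\operatorname{diag}(2^{2^1},\dots,2^{2^q})Q^{-1},\qquad Q=I+t\mathbf 1\mathbf 1^T,$$
with $t>0$ small. By the Cayley–Hamilton theorem, the span is invariant under conjugation by $\Phi_0$. In the basis $Q$, this conjugation fixes the diagonal matrices and multiplies the off-diagonal matrix units by distinct numbers different from one. If $E_{ll}$ is a diagonal matrix unit, then $Q^{-1}E_{ll}Q$ has no zero entry and its diagonal part is close to $E_{ll}$. The spectral components of these $q$ matrices thus span $\mathbb R^{q\times q}$.

**Theorem 8.** *In Example 1, assume (R) and $\gamma<0<\Gamma(2)$. Then Theorem 2 applies, with $\kappa$ the positive zero of $\Gamma$. For every $q\ge1$ and $a\in(0,2)$, these conditions hold with $\kappa<a$ on a nonempty open set of parameters.*

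*Proof.* Assumption (A-1) holds with $w(y)=C(1+|y|^2)$. Let $W_k=\omega+\Phi X_k+\Psi Y_k$. Given $X_k$, this vector is Gaussian, with bounded mean and a fixed invertible covariance. Also,
$$
X_{k+1}=\tanh W_k,\qquad A_k=J(X_{k+1})\Phi,\qquad J(x)=\operatorname{diag}(1-x_i^2).
$$

Let $m=q^2+1$. The density of $X_{1:m}$ on $(-1,1)^{qm}$ is positive, and jointly continuous with the starting point. By (R), the map
$$x_{1:m}\mapsto\big(x_m,\ J(x_m)\Phi\cdots J(x_1)\Phi\big)$$
is a submersion at the point whose coordinates all equal $1/2$. This proves (A-2).

We next apply Lemma 7. The set $\psi_{Y_0}(\mathsf X)$ has small diameter when all coordinates of $\Psi Y_0$ are large. Furthermore, $\mathbb E_x|\Pi_k|^\kappa=\mathbb E_xF(X_1)$, where $F$ does not depend on $x$ and $0\le F\le Ca_{k-1}$. The likelihood ratio of $X_1$ between two starting points has a uniformly bounded second moment. The Cauchy–Schwarz inequality therefore gives $a_k^2\le Ca_{k-1}b_k$. Thus (A-3) and (A-4) hold.

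Suppose that a function $a$ and $h=(h_\omega,h_\Phi,h_\Psi)$ satisfy the identity in (A-5)(a). The pair $(X_0,W_0)$ has a positive density on $(-1,1)^q\times\mathbb R^q$. So, for almost all $(x,z)$,
$$
J(\tanh z)^{-1}a(\tanh z)-h_\Psi\Psi^{-1}z=\Phi a(x)+h_\omega+h_\Phi x-h_\Psi\Psi^{-1}(\omega+\Phi x).
$$
Both sides equal a constant vector $z_0$. Hence $a$ is a.e. affine, and
$$a(\tanh z)=J(\tanh z)(h_\Psi\Psi^{-1}z+z_0).$$
Letting $z_i\to\pm\infty$ shows that $a_i$ vanishes on both faces $x_i=\pm1$. So $a=0$. It follows that $h_\Psi=0$ and $z_0=0$, and then that $h_\omega=0$ and $h_\Phi=0$.

In (A-5)(b), the first term $s_0v$ is a nondegenerate Gaussian variable. Since $A_0$ is bounded, Lemma 1 shows that the sum of the other terms has a uniformly bounded conditional $p$-th moment given $Y_0$. The whole sum is therefore unbounded. Finally, $\mathcal I$ is the information matrix of a Gaussian linear regression whose regressor has a density, so (A-5)(c) holds.

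For the last assertion, take $\omega=\alpha=0$, $\Psi=I$, $\Phi=-\Xi=t\Phi_0$ and $\Sigma=\sigma^2I$. Then $W_0\sim\mathcal N(0,\sigma^2I)$ for every starting point, and for $\sigma\ge1$,
$$
\sup_x\mathbb E_x\ln|A_0|\le\ln t+C-c\sigma,\qquad\inf_x\mathbb E_x|A_0^{-1}|^{-a}\ge c\,t^a\sigma^{-q}.
$$
With $\ln t=\sqrt\sigma$ and $\sigma$ large, the first quantity is negative and the second exceeds one. These strict inequalities persist for nearby parameters, and they imply $\gamma<0<\Gamma(a)$. By convexity, $\Gamma(2)>0$ and $\kappa<a$. ∎

## 4. Application to score-driven volatility models

In Example 2, take for $\mathsf X$ a large ball and assume the following at the true parameter.

**(S)** The matrices $\Phi$ and $\Psi$ are invertible and $|\Phi|<1$. With $m=q^2+q$, the linear map
$$
(z_0,\dots,z_{m-1})\mapsto\Big(\sum_i\Phi^i\Psi z_i,\ \sum_i\Phi^i\Psi\operatorname{diag}(z_i)\Phi^{-i-1}\Big)
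$$
is onto $\mathbb R^q\times\mathbb R^{q\times q}$.

Surjectivity again fails only on a proper algebraic subset. Indeed, let $\Psi=\Phi$ be a small multiple of $\Phi_0$. The range projects onto each factor and is invariant under $(z,M)\mapsto(\Phi z,\Phi M\Phi^{-1})$. The two components of this map have disjoint spectra, so the range is the whole space.

**Theorem 9.** *In Example 2, assume (S) and $\gamma<0<\Gamma(2)$. Then Theorem 2 applies, with $\kappa$ the positive zero of $\Gamma$. For every $q\ge1$ and $a\in(0,2)$, these conditions hold with $\kappa<a$ on a nonempty open set of parameters.*

*Proof.* Assumption (A-1) holds with $w(y)=C(1+\ln(1+|y|^2))$. The vectors $\beta_k=\beta(X_k,Y_k)$ are i.i.d., with a positive continuous density on $(0,1)^q$. The matrix
$$A_k=\Phi-\Psi\operatorname{diag}\big(\beta_{k,i}(1-\beta_{k,i})\big)$$
is a.s. invertible, since its determinant is a nonzero polynomial in $\beta_k$.

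By (S), the map $\beta_{0:m-1}\mapsto(X_m-\Phi^mX_0,\Pi_m)$ is a submersion at $0$, and hence at nearby interior points. Precede these $m$ steps by $j$ steps in which $\beta_k$ is small. With a positive probability that does not depend on $X_0$, this brings $X_j$ as close as we wish to $(I-\Phi)^{-1}\omega$, and $\Pi_j\Phi^{-j}$ as close as we wish to $I$. This proves (A-2) with $m_0=j+m$.

A long run of small $Z_k$ makes the diameter of $\psi_{0,k}(\mathsf X)$ small. Also, $a_k=b_k\le Ca_{k-1}$, because the $A_k$ are i.i.d. So Lemma 7 gives (A-3) and (A-4).

The identity in (A-5)(a) reads
$$
a(\omega+\Phi x+\Psi\beta)=\Phi a(x)-\Psi\operatorname{diag}(\beta_i-\beta_i^2)\,a(x)+h_\omega+h_\Phi x+h_\Psi\beta
$$
for almost all $\beta$, and for all $x$ in a set of full stationary measure. For such an $x$, the function $a$ agrees a.e. on $\omega+\Phi x+\Psi(0,1)^q$ with a polynomial whose quadratic part determines $a(x)$. Nearby values of $x$ give overlapping sets, so $a$ is locally constant on a set of full stationary measure. Each of these polynomials is then constant. This gives $a=0$ and $h_\Psi=0$. Since $X_0$ has a density, $h=0$.

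Let $V$ be the subspace of vectors $v$ for which $\sum_{k\ge0}s_k\Pi_kv$ is a.s. constant. It does not depend on the starting point. Conditioning on $Z_0$ shows that $A_0V\subset V$ a.s., so $V$ is $\{0\}$ or $\mathbb R^q$ by (A-2). In the second case, $s_0=z^T(I-A_0)$ for a constant vector $z$. This is impossible, because $s_{0,i}=((\lambda_i+1)\beta_{0,i}-1)/2$ is not an affine function of $\beta_{0,i}(1-\beta_{0,i})$. This proves (A-5)(b). The coordinates of $\zeta_0$ are independent and nonconstant, which gives (A-5)(c).

For the last assertion, fix $(\Phi,\Psi_0)$ satisfying (S), and take $\Psi=t\Psi_0$ and $\lambda_i=1/\sigma$. The variables $1-\beta_{0,i}$ follow the $\mathrm{Beta}(1/(2\sigma),1/2)$ law. For large $t$ and $\sigma$, this gives
$$
\mathbb E\ln|A_0|\le\ln|\Phi|+C\sigma^{-1}(\ln t)^2,\qquad\mathbb E|A_0^{-1}|^{-a}\ge c\,t^a\sigma^{-q}.
$$
Choose $\ln t=\sigma^{1/3}$ and conclude as in Theorem 8. ∎

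## Appendix A. Postponed proofs

### A.1. Proofs of Lemmas 1 and 7

*Lemma 1.* By monotone convergence, we can choose $a$ and shrink $\Theta_1$ so that $\mathbb E\max(\ln L_{0,r},-a)<0$. Let $F$ be the sum of these truncated logarithms over $j$ consecutive blocks of length $r$. By uniform ergodicity, $\sup_x\mathbb E_xF\le-1$ for some $j$. By (A-1), $\sup_x\mathbb E_x[F^2\mathrm e^{|F|}]<\infty$. Hence $\sup_x\mathbb E_x\mathrm e^{pF}<1$ for small $p$.

Submultiplicativity and the Markov property give the first claim. The second follows from $|\Pi_k|\le L_{0,k}$, (A-4) and Hölder's inequality. ∎

*Lemma 7.* We combine local stability with a collapsing event, as in [12, 19]. Choose $r$ with $\mathbb E\ln|\Pi_r|<0$. Let $Z_j$ be the Lipschitz constant of $\psi_{jr,(j+1)r}$ on the $\delta$-neighborhood of $X_{jr}$ in $\mathsf X$. For small $\delta$, $\mathbb E\ln Z_0<0$, and the preceding argument gives $\sup_x\mathbb E_x(Z_0\cdots Z_{j-1})^p\le C\rho^j$.

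So there are $C'$ and $\rho'<1$ such that, with $\mathbb P_x$-probability at least $1/2$, we have $Z_0\cdots Z_{j-1}\le C'\rho'^j$ for all $j\ge0$. On this event, induction shows that $C'\rho'^j$ bounds the Lipschitz constant of $\psi_{0,jr}$ on the $\delta/C'$-neighborhood of $x$.

By the diameter assumption and the Markov property, $\operatorname{Lip}(\psi_{0,k+jr})$ decays exponentially in $j$ with positive probability, for some $k$. Kingman's theorem states that $k^{-1}\ln\operatorname{Lip}(\psi_{0,k})$ tends a.s. to the infimum of its expectations. This infimum is therefore negative, which is (A-3).

The function $\Gamma$ is convex, and finite by (A-1) and (A-2). It satisfies $\Gamma(0)=0$ and $\Gamma(p)<0<\Gamma(2)$. This gives $\kappa$, and submultiplicativity gives $a_k\ge1$. By compactness and homogeneity,
$$
\int_O|MNM'|^\kappa\,\mathrm dN\ge c\,|M|^\kappa|M'|^\kappa.\tag{A.1}
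$$
Hence $b_{k+m_0+l}\ge c\,b_kb_l$. Since $\Gamma(\kappa)=0$, iteration forces $b_k\le1/c$. Then $a_k^2\le Ca_{k-1}$, so $(a_k)$ is bounded. Finally, $b_k\ge a_k^2/(Ca_{k-1})$ is bounded away from zero. ∎

### A.2. Proof of Proposition 3

We also let the kernel $P$ act on functions of $(x,v)\in\mathsf X\times\mathbb R^q$.

*Step 1: change of measure.* By (A-2), (A-4) and (A.1), the function $e_0(x,v)=\limsup_k\mathbb E_x|\Pi_kv|^\kappa$ lies between $c|v|^\kappa$ and $C|v|^\kappa$. The reverse Fatou lemma gives $Pe_0\ge e_0$. The increasing limit $e=\lim_kP^ke_0$ thus satisfies
$$
Pe=e,\qquad e(x,tv)=t^\kappa e(x,v),\qquad c|v|^\kappa\le e(x,v)\le C|v|^\kappa.
$$
Put $V_k=\Pi_kv$. For $v\ne0$, let $\mathbb Q_{x,v}$ be the law whose density on $\mathcal F_k$ with respect to $\mathbb P_x$ is $e(X_k,V_k)/e(x,v)$. By Lemma 1, for $k\ge1$,
$$
\mathbb E^{\mathbb Q}_{x,v}\Big[\Big(\frac{1+|B_{k-1}|}{|V_k|}\Big)^{\kappa/2}\Big]\le C\rho^k|v|^{-\kappa/2}.\tag{A.2}
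$$
In particular, $|V_k|\to\infty$, $\mathbb Q_{x,v}$-a.s.

Let $T$ be the first time at which $|\Pi_k|>t$. Optional stopping of $e(X_k,\Pi_kv)$, with $v$ running through a basis, gives $\mathbb E_x[|\Pi_T|^\kappa;T<\infty]\le C$. By Lemma 1, the conditional mean number of times $k\ge T$ with $|\Pi_k|>t$ is at most $C(|\Pi_T|/t)^{\kappa/2}\le C(|\Pi_T|/t)^\kappa$. Therefore
$$
\sum_{k\ge0}\mathbb P_x(|\Pi_k|>t)\le Ct^{-\kappa},\qquad t>0.\tag{A.3}
$$

Let $f(x,M)$ be bounded and Lipschitz, and zero for $|M|\le\delta$. Put
$$\mathcal U_t(x,M)=t^\kappa\sum_{k\ge0}\mathbb E_xf(X_k,\Pi_kM/t).$$
We have $|f(x,M)-f(x,M')|\le C|M-M'|^{\kappa/2}\mathbf 1\{|M|+|M'|>\delta\}$. Integrating (A.3), we get, uniformly in $t$ and $x$,
$$
|\mathcal U_t(x,M)-\mathcal U_t(x,M')|\le C|M-M'|^{\kappa/2}(|M|+|M'|)^{\kappa/2}.\tag{A.4}
$$
The next two steps show that $\mathcal U_t(x,M)$ converges as $t\to\infty$.

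*Step 2: matrices of rank one.* If $M=vz^T$, we may regard $f$ as a function of $(x,v)$. With $F=e^{-1}\sum_{i<m_0}P^if$,
$$
\mathcal U_t(x,v)=e(x,v)\,\mathbb E^{\mathbb Q}_{x,v}\sum_{k\ge0}F(X_{km_0},V_{km_0}/t).
$$
The function $F$ is continuous along rays, and $|F(x,v)|\le C\min(|v|^{2-\kappa},|v|^{-\kappa})$. For the rest of this step, time is counted in units of $m_0$.

Partition the unit sphere into finitely many Borel sets $\mathcal S_j$ of small diameter. By (A-2), when $v/|v|\in\mathcal S_j$, the $\mathbb Q_{x,v}$-law of $(X_1,V_1/|v|)$ dominates $c\,\varphi\otimes\varsigma_j$ for some probability $\varsigma_j$. We can choose $\varsigma_j$ so that the norm and the direction are independent and the norm has a density.

Split the chain accordingly. At each step, with probability $c$, it is drawn from this component, and we call this a success of type $j$. The successive types form a finite Markov chain. Let $T_0$ be the first success whose type is recurrent, and let $T_1,T_2,\dots$ be the later successes of the same type.

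Given that type, the cycles $(X_k,V_k/|V_{T_i-1}|)_{T_i\le k<T_{i+1}}$ are i.i.d. Both $T_0$ and the cycle lengths have finite mean. The sequence $S_i=\ln|V_{T_i-1}|$ is a random walk whose increments have a density. These increments are integrable, because the one-step increments of $\ln|V_k|$ have bounded conditional absolute mean under $\mathbb Q$. Their mean is positive, because $|V_k|\to\infty$.

The terms with $k<T_0$ tend to zero by dominated convergence. Given the type, the others contribute $\sum_i\mathbb E^{\mathbb Q}\,\mathsf z(S_i-\ln t)$, where
$$
\mathsf z(a)=\mathbb E^{\mathbb Q}\sum_{T_0\le k<T_1}F\big(X_k,\mathrm e^aV_k/|V_{T_0-1}|\big).
$$
This function is continuous, and $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|\mathsf z|\le C\,\mathbb E^{\mathbb Q}(T_1-T_0)$. It is thus directly Riemann integrable.

For such a function and a nonlattice random walk with finite positive mean, the renewal theorem on the line [11, Section XI.9] states that $\sum_i\mathbb E\,\mathsf z(S_i-S_0-a)$ is bounded in $a$ and converges as $a\to\infty$. Integrating over $S_0$ and the type proves the claim in rank one.

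*Step 3: general matrices.* Let $q\ge2$. For linearly independent $v,v'$, put $J_k=|\Pi_kv\wedge\Pi_kv'|/|\Pi_kv|^2$. We show that $J_{km_0}\to0$ in $\mathbb Q_{x,v}$-probability.

Fix $b\ne0$ and let
$$c_k(x,v,v')=\mathbb E_x\big[e(X_{km_0},V_{km_0})J_{km_0}^{\mathrm ib}\big],\qquad N_k=\sup|c_k|/e.$$
For $t,a>0$ and real $a'$,
$$c_k(x,tv,av'+a'v)=t^\kappa(a/t)^{\mathrm ib}c_k(x,v,v').$$
So the supremum can be taken over orthonormal pairs.

For such a pair, (A-2) shows that the law of $(X_{m_0},\Pi_{m_0}v,\Pi_{m_0}v')$ dominates a fixed multiple of the law of a triple $(X,W,aW')$. Here $X\sim\varphi$, the vectors $W,W'$ are uniform on small balls bounded away from $0$, $a$ is uniform on a fixed interval $[1,1+\delta]$, and all four are independent. On this component, averaging over $a$ gains the factor $|\mathbb Ea^{\mathrm ib}|<1$. Since $Pe=e$, we get $N_{k+1}\le(1-c_b)N_k$ for some $c_b>0$.

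The characteristic function of $\ln J_{km_0}$ under $\mathbb Q_{x,v}$ therefore tends to zero off the origin. So $|\ln J_{km_0}|\to\infty$ in probability. But $J_k\le|\Pi_kv'|/|\Pi_kv|$, and this ratio has a bounded $\kappa$-th moment under $\mathbb Q_{x,v}$. Hence $J_{km_0}\to0$ in probability.

Let $\Pi_k'$ be obtained by projecting the columns of $\Pi_k$ onto its longest column. Applying the above to all pairs of basis vectors gives
$$
\mathbb E_x\big[|\Pi_k-\Pi_k'|^{\kappa/2}|\Pi_k|^{\kappa/2}\big]\to0\quad\text{along multiples of }m_0 .
$$
For fixed $k$, we have $\mathcal U_t(x,M)=O(t^{\kappa-2})+\mathbb E_x\mathcal U_t(X_k,\Pi_kM)$. By (A.4), replacing $\Pi_k$ by $\Pi_k'$ causes an error that is small for large $k$, uniformly in $t$. After the replacement, Step 2 and dominated convergence apply. So $\mathcal U_t(x,M)$ converges.

*Step 4: the tail measure.* By Lemma 1, $D_0$ has moments of all orders below $\kappa$. Stationarity and an absolutely convergent telescoping sum give
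$$
t^\kappa\,\mathbb Ef(X_0,D_0/t)=\mathbb E\big[\mathcal U_t(X_1,A_0D_0+B_0)-\mathcal U_t(X_1,A_0D_0)\big].
$$
By (A.4), the integrand is dominated by the integrable variable $C|B_0|^{\kappa/2}(|A_0D_0|+|B_0|)^{\kappa/2}$. The left side is therefore bounded and convergent.

This gives the tail bound, the measure $\mu$ and its homogeneity. The tail bound extends the convergence to the stated class of functions.

By Scheffé's lemma, the $\mathbb P_x$-law of finitely many observations is continuous in $x$ for total variation. Hence $Pf$ belongs to that class. For $\kappa/2<a<\kappa$,
$$
t^\kappa\,\mathbb E|f(X_1,D_1/t)-f(X_1,A_0D_0/t)|\le Ct^{\kappa/2-a}\,\mathbb E\big[|B_0|^{\kappa/2}(|A_0D_0|+|B_0|)^a\big]\to0 .
$$
So $\mu P=\mu$.

*Step 5: positivity.* Let $h\ne0$ and $R_k=D_kh$. We first show that $R_0$ is unbounded. Otherwise, draw a conditionally independent copy $R_0'$ of $R_0$ given $X_0$, and run the recursion from both values with the same observations. Then $\Pi_k(R_0-R_0')$ is uniformly bounded, so its $\kappa$-th moment tends to zero by Lemma 1. By Step 1, $R_0=R_0'$ a.s. Thus $R_0$ is a bounded function of $X_0$, contrary to (A-5)(a).

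Fix $a_0$ with $\mathbb P(|R_0|\le a_0)>0$. Start the Markov chain $(X_k,R_k)$ at $(x,v)$, so that
$$R_k=V_k+\sum_{0\le j<k}\Pi_{j+1,k}B_jh.$$
Under $\mathbb Q_{x,v}$, the ratio $e(X_k,\Pi_{j+1,k}B_jh)/e(X_k,V_k)$, $k>j$, is a nonnegative martingale. Put $M_j=\sup_{k>j}|\Pi_{j+1,k}B_jh|/|V_k|$. The maximal inequality and (A.2) give
$$
\mathbb E^{\mathbb Q}_{x,v}\Big(\sum_{j\ge0}M_j+\sum_{k\ge0}|V_k|^{-1}\Big)^{\kappa/2}\le C|v|^{-\kappa/2}.
$$
Hence there is $a_1>a_0$ such that, if $|v|\ge a_1$, the event $\{|R_k|\ge|V_k|/2>a_0\text{ for all }k\}$ has $\mathbb Q_{x,v}$-probability at least $3/4$.

Suppose that $a_1\le|v|\le2t$, and let $T$ be the first time at which $|V_k|>2t$. By (A.3),
$$
\mathbb Q_{x,v}(|V_T|>bt)\le C|v|^{-\kappa}(bt)^{\kappa-2}\sum_k\mathbb E_x\big[|V_k|^2;\ |V_k|\le2t\big]\le Cb^{\kappa-2}.
$$
Choose $b$ large and undo the change of measure at time $T$. We find that $|R_k|$ exceeds $t$ before entering $[0,a_0]$ with probability at least $ct^{-\kappa}$. This is trivially true when $|v|>2t$ and $t$ is large.

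By ergodicity and unboundedness, the stationary sequence $(|R_k|)$ starts at time $0$, with positive probability, an excursion from $[0,a_0]$ that exceeds $a_1$. A decomposition according to the last visit to $[0,a_0]$ now gives $\mathbb P(|R_0|>t)\ge ct^{-\kappa}$ for large $t$. Hence $\mu(|Mh|\ge1)>0$. ∎

### A.3. Proof of Proposition 4

Call a stationary sequence $G_k\ge0$ *tame* if $G_k$ is $\mathcal F_k$-measurable and $\mathbb P(G_0>t)\le Ct^{-\kappa}$. Suppose that $G$ is tame, and that $M_{l,k}\ge0$ is a stationary array of $\mathcal F_k$-measurable variables with $\mathbb E[M_{l,k}^a\mid\mathcal F_l]\le C\rho^{k-l}$ for some $a>\kappa$. Then
$$
\Big(\sum_{l<k}M_{l,k}G_l\Big)_{k\in\mathbb Z}\quad\text{is tame.}\tag{A.5}
$$
Indeed,
$$\mathbb P(M_{-m,0}G_{-m}>t)\le\mathbb E\min\{1,C\rho^m(G_0/t)^a\}\le C\rho^{m\kappa/a}t^{-\kappa},$$
and we conclude by a union bound with thresholds proportional to $t\rho^{m/(2a)}$.

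We compare the true orbit with its formal Taylor polynomial. The degree is taken large enough to make up for the smallness of $p$. Fix $N\ge3$ with $Np>\kappa$. Write $\hat w_k$ for any variable of the form $Cw_k^C$.

*Step 1: Taylor coefficients.* For $j\le k$, let
$$x_{j,k}(h)=\psi_{j,k}^{\vartheta_\star+h}([X_j+D_jh]),\qquad x_{-\infty,k}(h)=X_k^{\vartheta_\star+h}.$$
If $T^1,T^2,\dots$ are homogeneous polynomials of degrees $1,2,\dots$, the term of degree $i\ge2$ in the Taylor expansion of $h\mapsto\psi_{Y_l}^{\vartheta_\star+h}(X_l+\sum_{i'}T^{i'}(h))$ has the form
$$A_lT^i+P_l^i(T^1,\dots,T^{i-1}).$$
Give $T^{i'}$ the weight $i'$. Then $P_l^i$ is a polynomial of weight at most $i$, with coefficients bounded by $\hat w_l$.

For $j\in\mathbb Z\cup\{-\infty\}$ and $2\le i<N$, define
$$
T^1_{j,k}(h)=D_kh,\qquad T^i_{j,k}=\sum_{l=j}^{k-1}\Pi_{l+1,k}\,P_l^i(T^1_{j,l},\dots,T^{i-1}_{j,l}).
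$$
For $\tau<1$ close to one, set
$$
G_k^{(1)}=1+|D_k|,\qquad G_k^{(i)}=G_k^{(i-1)}+\sum_{l<k}\big(\tau^{l-k}|\Pi_{l+1,k}|\hat w_l\big)^{1/i}G_l^{(i-1)}.
$$
These sequences are tame. This follows from (A.5) and from Lemma 1 with an exponent in $(\kappa/2,\kappa)$, because $i\ge2$. By induction on $i$,
$$
|T^i_{j,k}|\le(G_k^{(i)})^i,\qquad|T^i_{j,k}-T^i_{-\infty,k}|\le\tau^{k-j}(G_k^{(i)})^i.\tag{A.6}
$$
For the second bound, observe that the contribution of time $l$ to the difference is at most $\tau^{l-j}|\Pi_{l+1,k}|\hat w_l(G_l^{(i-1)})^i$, both for $l\ge j$ and for $l<j$.

*Step 2: comparison with the orbit.* Let $G=G^{(N-1)}$ and $z_{j,k}(h)=[X_k+\sum_{i<N}T^i_{j,k}(h)]$. Then
$$
\big|\psi_{Y_k}^{\vartheta_\star+h}(z_{j,k}(h))-z_{j,k+1}(h)\big|\le\hat w_k(|h|G_k)^N .
$$
Indeed, when $|h|G_k\le1/\hat w_k$, neither projection is active and this is Taylor's formula. Otherwise the left side is at most $\operatorname{diam}\mathsf X$, and it suffices to enlarge $\hat w_k$.

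Since $Np>\kappa$, (A.5) shows that
$$
H_k'=G_k+\sum_{l<k}\big(\tau^{l-k}L_{l+1,k}\hat w_l\big)^{1/N}G_l
$$
is tame. Propagate the one-step errors with the constants $L_{\cdot,k}$. For $j\le l\le k$, including $j=-\infty$, we obtain
$$
\big|x_{j,k}(h)-\psi_{l,k}^{\vartheta_\star+h}(z_{j,l}(h))\big|\le\tau^{k-l}(|h|H_k')^N.\tag{A.7}
$$

Take $j=-\infty$ and $l=k$. When $|h|H_k'$ is below a small constant, (A.6) and (A.7) bound the left side of (2.1) by $C(|h|H_k')^2$. Otherwise the same bound follows from the boundedness of $\mathsf X$. This proves (2.1) with $H=CH'$.

For $m>r$, (A.6) and (A.7) also give
$$
|x_{-m,0}(h)-x_{-\infty,0}(h)|\le2\tau^r(|h|H_0')^N+L_{-r,0}\,\tau^{m-r}\sum_{i=2}^{N-1}(|h|G_{-r})^i .
$$
The left side is bounded, and $L_{-r,0}$ has bounded conditional moments of all orders given $\mathcal F_{-r}$. Therefore
$$
\mathbb E\sup_{|h|\le\varepsilon R}|x_{-m,0}(h)-x_{-\infty,0}(h)|^2\le\varepsilon^\kappa\big(C\tau^{r\kappa/N}+C_r\tau^{(m-r)\kappa/N}\big).
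$$
For fixed $m$, replacing $\vartheta_\star+h$ by $\vartheta_\star$ in the $m$ maps that define $x_{-m,0}$ causes a mean square error $O(\varepsilon^2)=o(\varepsilon^\kappa)$. Letting $\varepsilon\to0$, then $m\to\infty$ and then $r\to\infty$ proves (2.2). ∎

### A.4. Proof of Lemma 5

For fixed $m$, approximate $\varepsilon D_k$ by $\Pi_{-m,k}\varepsilon D_{-m}$, and $\Delta_k^\varepsilon(h)$ by $\psi_{-m,k}([X_{-m}+\varepsilon D_{-m}h])-X_k$. This gives an approximation of $U_k^\varepsilon$ that is a function of $(X_{-m},\varepsilon D_{-m},Y_{-m:k})$. It is continuous in the first two arguments, and bounded by $|\varepsilon D_{-m}|$ times a polynomial in $w_{-m},\dots,w_k$.

After integrating out the observations, Scheffé's lemma and Proposition 3 give convergence for these approximations. The convergence covers the test functions of the first claim in (i), as well as the squared distance between two approximations of $\Delta_k^\varepsilon$.

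By (2.2), the mean square errors in $\Delta_k^\varepsilon$ and $U_k^\varepsilon$, multiplied by $\varepsilon^{-\kappa}$, vanish as $\varepsilon\to0$ and then $m\to\infty$. The sequence in (2.4) is therefore Cauchy in $L^2(\mathsf N)$. By (2.5), $\mathbb P(\|U_k^\varepsilon\|>\delta)\le C_\delta\varepsilon^\kappa$. The Cauchy–Schwarz inequality then lets us remove the approximation when $F$ is Lipschitz.

The extensions to continuous and to lower semicontinuous $F$ are the usual portmanteau arguments. The extension to $|F|\le C\|r_0\|$ follows by truncation from two consequences of (2.5):
$$
\mathbb P(\|r_0^\varepsilon\|>\delta)\le C\varepsilon^\kappa\delta^{-\kappa/2},\qquad\mathbb E\|r_0^\varepsilon\|^2\le C\varepsilon^\kappa .
$$
This proves (i).

For (ii), we have
$$\mathsf N(w_0|D_0|^{1/2}>1)\le C\mu(\min(|M|^2,1))<\infty.$$
By (2.3), $|\sigma_k|\le|D_k|^{1/2}$ for all but finitely many $k$, so $\sum_k|\sigma_k|<\infty$ a.e. Likewise, $\sum_k\|r_k\|<\infty$ a.e. This gives the convergence of both series.

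The quantity $Q_k=\sup_{0<|h|\le1}|\xi_k(h)-\sigma_kh|/|h|^2$ is a lower semicontinuous function of $U_k$. By (i) and (2.5), $\mathsf N(Q_0>\delta)\le C\delta^{-\kappa/2}$. Hence $Q_0<\infty$ a.e. and $\mathsf N\min(Q_0,1)<\infty$. By (2.3), $\sum_kQ_k<\infty$ a.e., which proves the expansion of $\phi$.

The set $\{D_0h\ne0\}$ has positive measure by Proposition 3. On this set, (A-5)(b) says that $\sum_{k\ge0}\sigma_kh$ is nonconstant given the past. So $\mathsf N(Sh\ne0)>0$, and the same holds for $\mathsf N_0$ because $S$ is shift invariant.

Finally, multiplying all the $D_k$ by $t$ changes $\phi$ into $\phi(t\,\cdot)$ and maps $\mathsf N_0$ to $t^\kappa\mathsf N_0$. ∎

### A.5. Proof of Lemma 6

*Short lags.* Let $\eta_k=\min(1,\varepsilon|D_k|+\|\Delta_k^\varepsilon\|)$, so that $\|r_k^\varepsilon\|\le Cw_k\eta_k$. For $k\ge1$, iterating the recursions from time 1 gives
$$
\eta_k\le CL_{1,k}(1+\varepsilon|D_1|)+\varepsilon\sum_{j=1}^{k-1}L_{j+1,k}\hat w_j .
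$$
Since $\eta_k\le\eta_k^p$, we get $\mathbb E[\eta_k\mid\mathcal F_1]\le C\rho^k(1+\varepsilon|D_1|)^p+C\varepsilon^p$. Using $|D_1|\le\hat w_0H_0$ and the tail bound for $H_0$, we deduce that
$$
\mathbb E\big[w_0\min(\varepsilon H_0,1)^2\,w_k\eta_k\big]\le C\varepsilon^\kappa(\rho^k+\varepsilon^p).\tag{A.8}
$$

*Long lags.* Uniformly in $\vartheta$, the state $X_k^\vartheta$ is within $CL_{k-m,k}$ of a function of $Y_{k-m:k-1}$. By (2.1), $D_k$ is within $CtH_k^2$ of a matrix of difference quotients with step $t$. Take $t=c\rho^{m/(2p)}$, with $\rho$ as in Lemma 1, and recall that $2p<\kappa$. Then $D_k$ too is approximated by a function of $Y_{k-m:k-1}$, with an error whose $p$-th moment is geometrically small.

Each of the variables $\sup_{\mathcal K}r_k^\varepsilon$, $b_k^\varepsilon$ and $\zeta_k$ is bounded by $Cw_k$ and is $Cw_k$-Lipschitz in these quantities. Each is therefore within $C\rho^m$ in $L^2$ of a function of $Y_{k-m:k}$, uniformly in $\varepsilon$.

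*Proof of (i).* The variance of one term is at most $C\varepsilon^\kappa$. The covariance at lag $k$ is at most $C\varepsilon^\kappa(\rho^k+\varepsilon^p)$ in absolute value, by (A.8). It is also at most $C\rho^k$, by the preceding approximation and mixing. Use the first bound for $k\le\varepsilon^{-p}$ and the second for larger $k$. The bound for $\bar\sigma_k^\varepsilon$ follows from martingale orthogonality.

*Proof of (ii).* Put $\varepsilon=\varepsilon_n$. Cut the sample into blocks of length $l=\lfloor\ln^3n\rfloor$, separated by gaps of length $\lfloor\ln^2n\rfloor$. The gaps and the last incomplete block are negligible, because $\mathbb P(b_0^\varepsilon\ne0)\le C/n$ and the $\zeta_k$ are orthogonal.

By approximation and mixing, the joint characteristic function factorizes over the blocks, up to $o(1)$. It thus suffices to expand $\mathbb E\,\mathrm e^{\mathrm iZ+\mathrm iZ'}$ up to $o(l/n)$, where
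$$Z=\sum_{k<l}b_k^\varepsilon,\qquad Z'=n^{-1/2}u^T\sum_{k<l}\zeta_k.$$

Taylor's formula and Hölder's inequality give
$$
\mathbb E\,\mathrm e^{\mathrm iZ'}-1=-\frac l{2n}u^T\mathcal Iu+o(l/n),
$$
$$
\big|\mathbb E(\mathrm e^{\mathrm iZ}-1)(\mathrm e^{\mathrm iZ'}-1)\big|\le C(l/n)^{3/4}\,l\,n^{-1/2}=o(l/n).
$$
For the remaining term, write
$$
\mathrm e^{\mathrm iZ}-1=\sum_{k<l}(\mathrm e^{\mathrm ib_k^\varepsilon}-1)\,\mathrm e^{\mathrm i(b_{k+1}^\varepsilon+\dots+b_{l-1}^\varepsilon)}.
$$
By (A.8), keeping only $j$ terms in the last exponent changes the expectation of each summand by at most $Cn^{-1}(\rho^j+l\varepsilon^p)$. Apply Lemma 5(i), let $j\to\infty$, and then use (2.3) and telescoping. This gives
$$
\frac nl\,\mathbb E(\mathrm e^{\mathrm iZ}-1)\to\mathsf N\Big[(\mathrm e^{\mathrm ib_0}-1)\,\mathrm e^{\mathrm i\sum_{k\ge1}b_k}\Big]=\mathsf N_0\Big[\mathrm e^{\mathrm i\sum_kb_k}-1\Big].
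$$
The limiting characteristic function is therefore
$$
\exp\Big\{\mathsf N_0\big[\mathrm e^{\mathrm i\sum_kb_k}-1\big]-\tfrac12u^T\mathcal Iu\Big\}.
$$
Since $b_k$ may be replaced by any multiple of itself, this proves (ii). ∎
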